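# Subsampling in a growing environment: how many spare observations does one pass require?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subsampling needs a subsample size $b_n$ that grows with the database, and the streaming procedure of Bertail et al. (2023) returns to the old data at every increase. We ask what is possible without returning, when the sizes are fixed in advance and memory is counted in stored observations. For prescribed memory limits, we find the smallest total variation distance to a uniform subsample, and a sampler that attains it at all times at once. For $b_n=\lfloor Cn^a\rfloor$, $0<a<1$, and $h$ spare slots, the upper limit of this distance is $\sigma^h$, where $\sigma<a$ solves $\sigma=e^{-(1-\sigma)/a}$. For the same sizes, our main result is that exact uniformity at every time is compatible with an almost surely bounded number of spare slots. After a finite random time, $H+2$ slots suffice, where $\Pr(H\ge k)=a^k$. The ratio $a$ is optimal: for every exact sampler, the long-run number $R_\infty$ of spare slots satisfies $Ea^{-R_\infty}=\infty$.

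**KEYWORDS**

Subsampling, data streams, reservoir sampling, memory lower bounds, ballot problem, Pitman's transformation

## 1. Introduction

A subsampling distribution is obtained by evaluating a statistic on uniformly chosen subsets of size $b_n$ of a database of size $n$. Its theory requires $b_n\to\infty$ (Politis and Romano, 1994). When the data arrive in a stream, reservoir sampling maintains a uniform subset of *fixed* size in one pass (McLeod and Bellhouse, 1983; Vitter, 1985). Bertail et al. (2023, section 3.5) let the size grow by fetching a random observation from outside the subsample at each increase. Their procedure therefore needs access to the archive. We determine the price of removing this access.

The known results are mainly negative. Gemulla et al. (2008) prove that a uniform sample cannot be enlarged without access to the base data. Al-Kateb et al. (2007) measure the damage caused by one enlargement through the fraction of subsets that remain attainable. A natural remedy is to store a reserve of observations that will be needed later, for instance by keeping those with the smallest random priorities (Cohen and Kaplan, 2007). We show that, for sizes of order $n^a$, both this sampler and that of Bertail et al. need an almost surely unbounded reserve to stay exact, even if they know their future random draws.

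We first solve the problem with deterministic memory limits. The optimal error is a ballot probability, attained at all times by one explicit sampler. For $b_n=\lfloor\sqrt n\rfloor$ and a reserve of $h$ observations, the upper limit of this error is about $0.2032^h$.

Our main result concerns exact uniformity, for sizes $\lfloor Cn^a\rfloor$ with $0<a<1$. We construct a sampler whose reserve is almost surely bounded and, in the long run, has a geometric tail of ratio $a$. We also prove that no sampler has a smaller ratio. For $b_n=\lfloor\sqrt n\rfloor$, the mean long-run reserve is at most three observations. To our knowledge, neither the existence of such a sampler nor the lower bound was known. The construction adapts to finite populations the path transformations of Pitman (1975) and Bertoin (1992), which relate a process to the same process conditioned not to cross a barrier. We borrow their idea but use none of their theorems.

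Section 2 treats deterministic memory limits and their effect on subsampling distributions. Section 3 contains the main theorem, and section 4 gives numerical values. The Appendix contains the proofs.

## 2. One-pass subsampling with a fixed capacity

### 2.1. Definition

Write $[n]=\{1,\dots,n\}$ and identify each observation with its arrival time. The data and the sizes $b_n$ are fixed, and probabilities refer to the sampler.

A *one-pass sampler* is a sequence of random sets such that $M_0=\emptyset$ and

$$S_n\subseteq M_n\subseteq M_{n-1}\cup\{n\},\qquad |S_n|=b_n .$$

Here $M_n$ is the memory, $S_n$ is the subsample, and $R_n=|M_n|-b_n$ is the *reserve*. The sampler is *exact* if, for every $n$, the law of $S_n$ is the uniform law $U_n$ on the $b_n$-subsets of $[n]$. Only stored observations are counted. Computations on indices are free, and random numbers may be drawn in advance.

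A sampler has *capacity* $(c_n)$ if $|M_n|\le c_n$ for all $n$, almost surely. Since memory grows by at most one observation per step, we assume that the $c_n$ are integers with

$$c_0=0,\qquad b_n\le c_n\le c_{n-1}+1. \tag{H1}$$

Call $A\subseteq[n]$ *admissible* if $|A\cap[i]|\le c_i$ for all $i\le n$. Let $V_n(j)$ be the number of admissible $j$-subsets of $[n]$, with $V_n(-1)=0$. Then $V_0(j)=1\{j=0\}$ and

$$V_n(j)=\big(V_{n-1}(j)+V_{n-1}(j-1)\big)\,1\{j\le c_n\}. \tag{1}$$

The probability that a uniform subsample is not admissible is

$$\varepsilon_n=1-V_n(b_n)\Big/\binom n{b_n}.$$

For a single enlargement, $1-\varepsilon_n$ is the "uniformity confidence" of Al-Kateb et al. (2007).

### 2.2. The optimal sampler

The *ranked reservoir* stores an ordered list of $c_n$ observations. When observation $n$ arrives, it performs three steps.

- Draw, independently of the past, a rank $J\in\{1,\dots,c_n,\infty\}$ with $\Pr(J\le j)=V_{n-1}(j-1)/V_n(j)$ for $1\le j\le c_n$.
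- If $J<\infty$, insert the observation at position $J$ of the list.
- Cut the list to length $c_n$, and let $S_n$ consist of its first $b_n$ entries.

**Theorem 1** *Assume **H1**.*

*(i) For every sampler with capacity $(c_n)$ and every $n$, the total variation distance between the law of $S_n$ and $U_n$ is at least $\varepsilon_n$.*

*(ii) The ranked reservoir is well defined. For all $n$ and $j\le c_n$, its first $j$ entries form a uniform admissible $j$-subset of $[n]$. In particular, it attains the bound in (i) for every $n$.*

*(iii) Among exact samplers, the maximum of $\Pr(|M_n|\le c_n\text{ for all }n)$ is $1-\sup_n\varepsilon_n$.*

**Remark** The bound in (i) is also attained by giving the observations independent priorities and retaining the $c_n$ smallest at each step. Indeed, if the $b_n$ smallest priorities form an admissible set, none of them is ever dropped. What (iii) and section 3 need is the stronger, pointwise description in (ii).

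The admissible sets of a given size are the bases of a lattice path matroid, and the coupling in (ii) is related to the negative dependence results of Feder and Mihail (1992) and Cohen et al. (2015). Our direct proof uses log-concavity, in the spirit of Efron (1965).

### 2.3. Rate of decay for polynomial subsampling sizes

From now on, for some $C>0$ and $0<a<1$,

$$b_n=\min(n,\lfloor v_n\rfloor),\qquad v_n=Cn^a. \tag{H2}$$

Let $\sigma$ be the root in $(0,1)$ of $\sigma=e^{-(1-\sigma)/a}$, and put $\gamma=\log(1/\sigma)$. By Jensen's inequality,

$$a\gamma=1-\sigma,\qquad a=\int_0^1\sigma^x\,dx\ge\sqrt\sigma>\sigma. \tag{2}$$

For an integer $h\ge0$, let $\varepsilon_n(h)$ be the value of $\varepsilon_n$ for the capacity $c_i=\min(i,b_i+h)$. We write $\{x\}$ for the fractional part of $x$.

**Theorem 2** *Assume **H2**.*

*(i) For fixed $h$, $\varepsilon_n(h)=\sigma^{h+\{v_n\}}+o(1)$.*

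*(ii) There is a constant $C_1=C_1(a,C)$ such that $\sigma^h\le\sup_n\varepsilon_n(h)\le C_1\sigma^h$ for all $h$.*

*(iii) If $h_n\to\infty$ and $h_n=o(b_n)$, then $\log\varepsilon_n(h_n)\sim-\gamma h_n$.*

### 2.4. Consequences for subsampling distributions

For a symmetric statistic $T$, let $K_{b_n}(x)$ be the fraction of $b_n$-subsets of the data on which $T\le x$. Let $K^{(B)}_{b_n}$ be its Monte Carlo approximation from $B$ independent runs of a sampler. Its *bias* is $\sup_x|EK^{(B)}_{b_n}(x)-K_{b_n}(x)|$.

**Corollary 1** *Under **H1**, the ranked reservoir has bias at most $\varepsilon_n$ for all data and all statistics. For some data and some statistic, every sampler with capacity $(c_n)$ has bias at least $\varepsilon_n$. Under **H2**, for fixed $r>0$, the smallest constant reserve that guarantees bias at most $n^{-r}$ at time $n$ is $(r/\gamma+o(1))\log n$.*

With $b_n=\lfloor\sqrt n\rfloor$, matching the rate $n^{-1/4}$ of Bertail et al. (2023) in this sense takes about $0.157\log n$ spare observations. The guarantee is conditional on the data, so it covers ordered and drifting streams. The lower bound is for the worst data and is not a claim about i.i.d. streams.

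**Remark** A fixed number $B$ of subsamples can share one reserve. Run one ranked reservoir with $C$ replaced by $BC$. Draw $B$ independent index sets from $U_n$, and map their union into the reservoir's subsample by a uniform injection. If that subsample were uniform, the joint law of the $B$ sets would be unchanged. Their joint error is therefore at most $\sigma^h+o(1)$.

## 3. Exact subsampling with a random capacity

### 3.1. The usual samplers need an unbounded reserve

By Theorems 1 and 2, an exact sampler cannot have a deterministic bound on its reserve. A random bound remains possible. Define the *long-run reserve*

$$R_\infty=\limsup_{n\to\infty}R_n ,$$

which is finite if and only if $\sup_nR_n$ is finite.

Consider first two standard ways of generating the subsamples. The procedure of Bertail et al. (2023) makes a reservoir step at each arrival, and adds a uniform outside index when $b_n$ increases. The priority sampler takes the $b_n$ smallest of $n$ independent uniform priorities.

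**Proposition 1** *Assume **H2**. If the subsamples of a one-pass sampler have the joint law given by either procedure, then $R_\infty=\infty$ almost surely.*

### 3.2. The optimal long-run reserve

**Theorem 3** *Assume **H2**.*

*(i) There are an exact one-pass sampler and an integer-valued random variable $H$, with $\Pr(H\ge k)=a^k$ for $k\ge0$, such that almost surely*

$$R_n\le H+2\quad\text{for all sufficiently large } n.$$

*(ii) Every exact one-pass sampler satisfies $Ea^{-R_\infty}=\infty$.*

*Consequently, for $z>1$, an exact sampler with $Ez^{R_\infty}<\infty$ exists if and only if $z<1/a$.*

The sampler in (i) draws $H$ once and runs a ranked reservoir with about $H$ spare slots. The capacity constraint makes its content too rich in recent observations. We remove the excess by deleting at most $H$ observations, each at the place where the constraint is tightest. Averaged over $H$, the resulting density with respect to $U_n$ is at most $1+o(1)$, apart from failures of summable probability. Corrections at finitely many times then give exactness.

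**Remark** (On the two constants) For any single $h$, Theorems 1 and 2 give an exact sampler with $\Pr(\sup_nR_n>h)\le C_1\sigma^h$. Since $\sigma<a$, Theorem 3 shows that no sampler achieves this for all $h$ together. Thus $\sigma$ governs one memory threshold and $a$ governs the whole tail.

**Remark** (On the scope) Part (i) is an existence result. Its sampler keeps all observations until a finite random time, and we make no claim about its running time. The lower bound also applies to $\sup_nR_n$, but the matching upper bound is proved only for $R_\infty$.

## 4. Some numerical values

Table 1 evaluates the formulas for the three sizes used in the simulations of Bertail et al. (2023).

**Table 1.** Reserve for polynomial subsampling sizes.

| $b_n$ | $\sigma$ | least $h$ with $\limsup_n\varepsilon_n(h)\le10^{-6}$ | optimal tail ratio of $R_\infty$ | $E(H+2)$ |
|---|---|---|---|---|
| $n^{1/3}$ | 0.0595 | 5 | 1/3 | 2.5 |
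| $n^{1/2}$ | 0.2032 | 9 | 1/2 | 3 |
| $n^{2/3}$ | 0.4172 | 16 | 2/3 | 4 |

## Appendix A. Proofs

A dropped observation never returns, so every one-pass sampler satisfies

$$S_N\cap[n]\subseteq M_n\qquad(n\le N). \tag{A1}$$

Under **H2**, put $\Delta_n=v_n-v_{n-1}$. This sequence is decreasing, $\Delta_n\le C$, and $av_n/n\le\Delta_n\sim av_n/n$.

### A.1. Proof of Theorem 1 from section 2.2

By (A1), a sampler with capacity $(c_n)$ outputs only admissible sets. This proves (i).

By (1) and **H1**, $V_n(j)>0$ exactly for $0\le j\le c_n$. Put $r_n(j)=V_n(j)/V_n(j-1)$ for $1\le j\le c_n+1$, and $r_n(0)=\infty$. For $1\le j\le c_n$, equation (1) expresses $r_n(j)$ as a mediant of $r_{n-1}(j)$ and $r_{n-1}(j-1)$, so it lies between them. Also $r_n(c_n+1)=0$. By induction, $r_n$ is nonincreasing.

Hence $\Pr(J\le j)=1/(1+r_{n-1}(j))$ is nondecreasing in $j$. It equals 1 at $j=c_n$ when $c_n=c_{n-1}+1$. So $J$ is well defined and the list reaches length $c_n$.

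Suppose that (ii) holds at time $n-1$, and let $A$ be an admissible $j$-subset of $[n]$. If $n\in A$, the first $j$ entries form $A$ with probability $\Pr(J\le j)/V_{n-1}(j-1)$. Otherwise they do so with probability $\Pr(J>j)/V_{n-1}(j)$. Both equal $1/V_n(j)$, which proves (ii).

Let $p=1-\sup_n\varepsilon_n$. When the capacity is respected at all times, every $S_n$ is admissible. For an exact sampler, this event therefore has probability at most $p$.

Conversely, let $\mu_n$ be the law of the ranked reservoir's subsample. By (ii), $p\mu_n\le U_n$ pointwise. With probability $p$, run the ranked reservoir. Otherwise store everything and draw $S_n$ from $(U_n-p\mu_n)/(1-p)$. This sampler is exact, which proves (iii). ∎

### A.2. A ballot estimate

Let $A$ be a uniform $m$-subset of $[N]$. Theorem 4 of Hoeffding (1963) states that a sum drawn without replacement is dominated in convex order by the sum drawn with replacement. Together with $e^u\le1+u+u^2$ for $|u|\le1$, it gives, for $I\subseteq[N]$, $x=|I|/N$ and $|t|\le1$,

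$$Ee^{t|A\cap I|}\le\exp\big(m[tx+t^2x(1-x)]\big). \tag{A2}$$

Put $Z_n=|A\cap[n]|-v_n$ and $\lambda=(1-a)/2$. By (2), $\lambda\le\gamma$.

**Lemma 1** *Fix $C_0\ge0$.*

*(a) If $m\le v_N+C_0$, then for all $n\le N$,*

$$Ee^{\lambda Z_n}\le e^{C_0}\exp\Big(-\tfrac{\lambda^2}2\min(v_n,\,v_N-v_n)\Big).$$

*(b) Uniformly over $|m-v_N|\le C_0$ and $y\in[0,C_0]$ such that $\delta=y+v_N-m\ge0$, as $N\to\infty$,*

$$\Pr\Big(\max_{n\le N}Z_n>y\Big)=\sigma^\delta+o(1).$$

*Proof.* Let $x=n/N$, so that $v_n=v_Nx^a$. Concavity gives $x^a-x\ge2\lambda x^a(1-x)$. By (A2),

$$\log Ee^{\lambda Z_n}\le C_0-\lambda^2v_n(1-x)\le C_0-\lambda^2v_n(1-v_n/v_N),$$

which implies (a).

For (b), fix a large $L$ and split the times into three ranges. The times with $v_n<L$ form a fixed initial interval. The set $A$ misses it with probability tending to one, and then $Z_n\le0$ there.

Group the times with $L\le v_n\le v_N-L$ according to $\lfloor v_n\rfloor$. Within a group, $Z_n$ exceeds its value at the last time by at most 1. By (a) and Markov's inequality, the probability that $Z_n>0$ somewhere in this range is $O(e^{-\lambda^2L/2})$, uniformly in $N$.

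For the times with $v_n>v_N-L$, note that $Z_n>y$ means $Z_n-Z_N>\delta$. The points $(N-i)v_N/N$, $i\in A$, converge to a unit Poisson process $\mathcal N$. Hence the maximum of $Z_n-Z_N$ over this range converges in law to $\sup_{s\le L/a}(as-\mathcal N(s))$.

By (2), $e^{\gamma(as-\mathcal N(s))}$ is a martingale. It has no upward jumps and tends to zero. Optional stopping gives the classical ruin formula (see Takács, 1967)

$$\Pr\Big(\sup_{s\ge0}(as-\mathcal N(s))>\delta\Big)=\sigma^\delta .$$

This law is continuous. Letting $N\to\infty$ along subsequences on which $\delta$ converges, and then $L\to\infty$, proves (b). ∎

### A.3. Proof of Theorem 2 from section 2.3

Take $m=b_N$, so that $\varepsilon_N(h)=\Pr(\max_nZ_n>h)$. Lemma 1(b) gives (i). Since $\liminf_N\{v_N\}=0$, it also gives the lower bound in (ii).

For the upper bound, reveal $A$ backwards from time $N$. Given $A\cap(n,N]$, the index $n$ belongs to $A$ with probability $(v_n+Z_n)/n$. By (2),

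$$E\big(e^{\gamma Z_{n-1}}\mid A\cap(n,N]\big)\le e^{\gamma Z_n}\exp\Big(\gamma\Big[\Delta_n-\frac{a(v_n+Z_n)}n\Big]\Big).$$

For $n\ge2$ we have $n\Delta_n\le aCn(n-1)^{a-1}\le a(v_n+C)$. The right side is thus at most $e^{\gamma Z_n}$ when $Z_n\ge C$. When $Z_n<C$, it is at most

$$e^{\gamma Z_n}e^{\gamma\Delta_n}\le e^{\gamma Z_n}+C_2\Delta_ne^{\lambda Z_n},\qquad C_2=C_2(a,C).$$

Stop at the largest $n$ with $Z_n>h$, or at $n=1$ if there is none. Since $Z_N\le0$,

$$\sigma^{-h}\varepsilon_N(h)\le1+C_2\sum_{n\le N}\Delta_nEe^{\lambda Z_n}.$$

By Lemma 1(a) and $\Delta_n\le C$, the sum is at most a constant times $\int_0^\infty e^{-\lambda^2v/2}dv$. This proves (ii).

For (iii), only a lower bound remains to be shown. Put $b=b_N$ and

$$L=\frac{h_N+1}{a-\sigma},\qquad t=\lceil LN/b\rceil,\qquad j=\lfloor\sigma L\rfloor .$$

We have $v_N-v_{N-t}\ge aL$. So if $|A\cap(N-t,N]|=j$, then $Z_{N-t}>aL-j-1\ge h_N$. This hypergeometric event has probability at least

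$$\frac{(t-j)^j}{j!}\Big(\frac{b-j}N\Big)^j\Big(1-\frac b{N-t}\Big)^t=\frac{L^j}{j!}\,e^{-L+o(L)},$$

because $t=o(N)$, $j=o(b)$ and $j=o(t)$. By Stirling's formula and (2), its logarithm is

$$-L(1-\sigma-\sigma\gamma)+o(L)=-\gamma h_N(1+o(1)).\qquad∎$$

### A.4. Proofs of Corollary 1 and Proposition 1

The bias is at most the total variation distance, which gives the first claim of the corollary. For the second, let each observation be its own arrival time, and let $T$ be the indicator of admissibility. Then $K_{b_n}(0)=\varepsilon_n$, whereas $K_{b_n}^{(B)}(0)=0$. The last claim follows from Theorem 2(iii) and the monotonicity of $\varepsilon_n(h)$ in $h$.

For the proposition, fix $j\ge1$. Let $n_i$ be the first time at which $b_n=ij$, and let $E_i=\{S_{n_{i+1}}\subseteq[n_i]\}$. Both procedures treat the indices in $[n_i]$ symmetrically, so $E_i$ is independent of $(S_n)_{n\le n_i}$. The events $E_i$ are therefore independent, and uniformity gives $\Pr(E_i)\to e^{-j/a}>0$. Almost surely, infinitely many occur. On $E_i$, (A1) gives $R_{n_i}\ge j$. As $j$ is arbitrary, $R_\infty=\infty$. ∎

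### A.5. Proof of Theorem 3(i) from section 3.2

**Step 1: the deletion map.** For large $N$, let $w=\lfloor N/\sqrt{v_N}\rfloor$, and call $(N-w,N]$ the *window*. For $A\subseteq[N]$ and integers $0\le t\le w$, define

$$Y_t(A)=v_N-v_{N-t}-|A\cap(N-t,N]|,\qquad D(A)=\max_{0\le t\le w}Y_t(A)\ge0 .$$

Let $t(A)$ be the first maximizer. If $t(A)<w$, then $N-t(A)\in A$, since otherwise $Y$ would increase at the next step. In that case put $\partial A=A\setminus\{N-t(A)\}$.

For a function $f$ on $[0,\infty)$, let $\operatorname{var}f$ be its total variation and define

$$\mathcal If(y)=\frac1a\int_{(y-1)_+}^yf(x)\,dx .$$

**Lemma 2** *For every $f\ge0$ of bounded variation and every $A'\subseteq[N]$,*

$$\frac{\Delta_N}a\sum_{A:\ \partial A=A'}f(D(A))\le\mathcal If(D(A'))+\frac{\Delta_N}a\operatorname{var}f .$$

*Proof.* Let $\partial A=A'$, $t=t(A)$ and $y=D(A)$. Then $Y_s(A')=Y_s(A)+1\{s>t\}$ and $N-t\notin A'$. Consequently

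$$y=\max_{s\le t}Y_s(A'),\qquad D(A')\le y+1,\qquad Y_{t+1}(A')=y+\Delta_{N-t}\ge y+\Delta_N .$$

So the interval $[y,y+\Delta_N)$ lies in $[(D(A')-1)_+,D(A')]$.

A preimage is determined by $t$. A second preimage, with $t'>t$, has $y'\ge Y_{t+1}(A')\ge y+\Delta_N$. The intervals of different preimages are thus disjoint. On each of them, $\Delta_Nf(y)$ is at most the integral of $f$ plus $\Delta_N$ times its variation. Summing proves the lemma. ∎

**Step 2: the stopping rule.** Put $p(x)=1-\sigma^x$. The next lemma supplies a law $\rho$ for the initial distance to the capacity, and a probability $\theta$ of making a further deletion.

**Lemma 3** *There are a nondecreasing function $\theta:[0,\infty)\to[0,a]$ and a function $\rho\ge0$ on $[0,2]$ such that $\int_0^2\rho/p<\infty$ and $\rho(x)+\rho(1+x)=1$ for $0<x<1$, with the following property. If*

$$f_{0,\delta}=1_{[0,\delta]},\qquad f_{i+1,\delta}=\mathcal I(\theta f_{i,\delta}),\qquad f_i=\int_0^2f_{i,\delta}\,\frac{\rho(\delta)}{p(\delta)}\,d\delta,$$

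*then $(1-\theta)\sum_{i\ge0}f_i\le1$ on $[0,\infty)$.*

*Proof.* Let $\psi(x)=p(x)^{-1}\int_0^xp$, with $\psi(0)=0$. The function $p$ is increasing and concave, so $xp(x)/2\le\int_0^xp\le xp(x)$ and $xp'(x)\le p(x)$. It follows that $\psi(x)\ge x/2$ and $\psi'\ge0$. By (2), $\psi(1)=(1-a)/(1-\sigma)$.

Define

$$u(x)=\frac{(\psi(1)-\psi(x))_+}{1-a},\qquad\kappa=\frac a{1-a}-au,\qquad\theta=\frac\kappa{1+\kappa}.$$

As $u(0)=1/(1-\sigma)<1/(1-a)$, the function $\kappa$ is positive and nondecreasing. It equals $a/(1-a)$ on $[1,\infty)$. Thus $\theta$ is nondecreasing and $0\le\theta\le a$.

Put $\nu=1+\kappa-\mathcal I\kappa$ and $\rho=-p\nu'$. The function $\nu$ is continuous and vanishes on $[2,\infty)$. For $0<x<1$, differentiation gives

$$\rho(1+x)=p(1+x)u(x),\qquad\rho(x)=p(x)\Big[\frac1{1-a}-u(x)+au'(x)\Big].$$

We have $p(1+x)-p(x)=ap'(x)$ and $(pu)'=p'/(1-\sigma)-p/(1-a)$ on $(0,1)$. Therefore

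$$\rho(x)+\rho(1+x)=\frac{p(x)}{1-a}+a(pu)'(x)=p(x)+\sigma^x=1 .$$

Clearly $\rho(1+x)\ge0$. By concavity of $p$ and $\psi(x)\ge x/2$,

$$\rho(1+x)\le\Big(1+\frac{\sigma x}a\Big)\Big(1-\frac{(1-\sigma)x}{2(1-a)}\Big)\le1 .$$

The last inequality holds because $a\ge\sqrt\sigma\ge2\sigma/(1+\sigma)$ implies $\sigma/a\le(1-\sigma)/(2(1-a))$. Hence $\rho(x)\ge0$ too.

It follows that $f_0=\nu$ and $\int_0^2\rho/p=\nu(0)<\infty$. Finally, $f_0\le1+\kappa$, and $\sum_{i\le l}f_i\le1+\kappa$ implies

$$\sum_{i\le l+1}f_i=\nu+\mathcal I\Big(\theta\sum_{i\le l}f_i\Big)\le\nu+\mathcal I\kappa=1+\kappa .$$

Since $(1-\theta)(1+\kappa)=1$, the lemma follows by induction. ∎

**Step 3: a provisional subsample.** Draw independently $H$, with $\Pr(H=k)=(1-a)a^k$, and $\Phi$ uniform on $[0,1)$. Run the ranked reservoir with capacity

$$c_n=\min\big(n,\ \lfloor v_n+\Phi\rfloor+H+1\big)\le b_n+H+2 . \tag{A3}$$

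Condition **H1** holds by concavity of $v_n$. In this step and the next we condition on $H=k$, and the $o(1)$ terms may depend on $k$.

Let $N$ be large and $x=\{v_N+\Phi\}$, which is uniform on $[0,1)$. Let $A_0$ consist of the first $m$ entries of the list, where

$$(m,\delta)=(c_N,\,x)\qquad\text{or}\qquad(m,\delta)=(c_N-1,\,1+x).$$

In both cases $b_N+k\le m\le b_N+k+2$, and $\delta=y+v_N-m$ with $y=\Phi+k+1$. An admissible $m$-set $A$ satisfies $|A\cap[n]|\le v_n+y$ for all $n$, and hence $D(A)\le\delta$.

By Lemma 1(b), the proportion of admissible $m$-sets is $p(\delta)+o(1)$, uniformly. So, by Theorem 1(ii), there is a sequence $\eta_N\to0$ such that, given $\Phi$ and uniformly over $A$ and $\delta\ge\eta_N$,

$$\binom Nm\Pr(A_0=A)\le\frac{1+o(1)}{p(\delta)}\,1\{D(A)\le\delta\}. \tag{A4}$$

Using an independent coin, choose $\delta=x$ with probability $\rho(x)1\{x\ge\eta_N\}$, and $\delta=1+x$ otherwise. Then $\delta\ge\eta_N$, and the density of $\delta$ is at most

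$$\rho+1_{[1,1+\eta_N]}. \tag{A5}$$

Now proceed through stages $i=0,1,\dots,k$.

- At a stage $i<k$, continue to $A_{i+1}=\partial A_i$ with probability $\theta(D(A_i))/a$, and stop otherwise.
- At stage $k$, stop.
- On stopping, let $\widetilde S_N$ be a uniform $b_N$-subset of the current set.

Declare a *failure* if a deletion is required while $t(A_i)=w$. Also declare one at the finitely many $N$ that are too small for this construction.

For large $N$, a failure implies

$$|A_0\cap(N-w,N]|\le v_N-v_{N-w}+k=(a+o(1))\sqrt{v_N}.$$

For a uniform $m$-set this count has mean $(1+o(1))\sqrt{v_N}$. By (A2) with $t=-\lambda$, and then (A4), (A5) and $\int\rho/p<\infty$, a failure has probability $O(e^{-\lambda^2\sqrt{v_N}/2})$. This is summable, so almost surely there are finitely many failures.

**Step 4: the density of the provisional subsample.** For $j=v_N+O(1)$,

$$\binom Nj\Big/\binom N{j+1}=(1+o(1))\frac{\Delta_N}a .$$

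For each $i$, the supremum and the variation of $\theta f_{i,\delta}$ are bounded uniformly in $\delta$. Start from (A4) and apply Lemma 2 at each stage, to $\theta f_{i,\delta}$ for the main term and to the constant 1 for the error. By induction on $i\le k$, given $\Phi$ and $\delta$,

$$\binom N{m-i}\Pr(\text{stage }i\text{ is reached},\ A_i=A)\le\frac{a^{-i}f_{i,\delta}(D(A))+o(1)}{p(\delta)}, \tag{A6}$$

uniformly in $A$, $\Phi$ and $\delta$. Stopping at stage $i$ multiplies this by $1-\theta(D(A))/a$ if $i<k$, and by 1 if $i=k$.

Passing to a uniform $b_N$-subset replaces the density at a set $S$ by its average over the supersets of $S$ of size $m-i$. Such a superset has at most $k+2$ additional points. With probability at least $1-(k+2)w/(N-b_N)=1-o(1)$, none of them lies in the window, and then $D$ is unchanged.

Sum over $i$ and integrate over $\delta$, using (A5). For every $b_N$-set $S$ we obtain

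$$\binom N{b_N}\Pr(\text{no failure},\ \widetilde S_N=S\mid H=k)\le g_k(D(S))+e_{N,k}, \tag{A7}$$

where $0\le e_{N,k}\to0$ for each $k$ and

$$g_k=\Big(1-\frac\theta a\Big)\sum_{i<k}a^{-i}f_i+a^{-k}f_k .$$

Since $\Pr(H>i)=a^{i+1}$, Lemma 3 gives

$$\sum_k\Pr(H=k)\,g_k=\sum_if_i\,\big[(a-\theta)+(1-a)\big]\le1 . \tag{A8}$$

**Step 5: exactness.** Choose $k_N\to\infty$ so slowly that $e_N=\max_{k\le k_N}e_{N,k}\to0$. Draw one more independent uniform variable $\xi$ on $(0,1)$, the same for all $N$. Call time $N$ *good* if there is no failure, $H\le k_N$ and $\xi\le1/(1+e_N)$. By (A7) and (A8),

$$\mu_N(S):=\Pr(N\text{ is good},\ \widetilde S_N=S)\le U_N(S)\qquad\text{for every }S.$$

At a good time, put $S_N=\widetilde S_N$. Otherwise draw $S_N$ from the normalization of $U_N-\mu_N$. Then $S_N$ has law $U_N$ for every $N$.

Almost surely, all times after some finite $N_0$ are good. The variable $N_0$ depends only on the sampler's random numbers. Put $M_n=[n]$ for $n\le N_0$, and let $M_n$ be the content of the ranked reservoir for $n>N_0$. This is an exact one-pass sampler, and (A3) gives $R_n\le H+2$ for $n>N_0$. ∎

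### A.6. Proof of Theorem 3(ii) from section 3.2

Write $R=R_\infty$. We may assume that $R$ is almost surely finite. Since the $R_n$ are integers, $R_n\le R$ for all large $n$.

Fix positive integers $r,j,q$, and put $s=(j+r+2)/a$. Let $G$ and $g$ be the distribution function and the mass function of the Poisson law with mean $s$. For large $N$, let

$$n_i=N-i\lfloor sN/v_N\rfloor,\qquad I_i=(n_{i+1},n_i].$$

For $0\le i<q$, count the block $I_i$ in two different subsamples:

$$P_i=|S_N\cap I_i|,\qquad Q_i=|S_{n_i}\cap I_i| .$$

By exactness, as $N\to\infty$, each $Q_i$ converges in law to $G$, and $(P_i)_{i<q}$ converges in law to $q$ independent variables with law $G$.

By (A1), $M_{n_i}$ contains both $S_{n_i}$ and $S_N\cap I_i$, and $M_{n_{i+1}}$ contains $S_{n_i}\setminus I_i$. Hence

$$P_i\le Q_i+R_{n_i},\qquad b_{n_i}-b_{n_{i+1}}\le Q_i+R_{n_{i+1}} .$$

Since $v_{n_i}-v_{n_{i+1}}\to j+r+2$, we have $b_{n_i}-b_{n_{i+1}}\ge j+r$ for large $N$. So, with probability tending to one,

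$$1\{Q_i\le j\}\le1\{R\ge r\}\,1\{P_i\le j+R\}\qquad\text{for all }i<q .$$

Let $\widehat G$ be the empirical distribution function of the $P_i$. Averaging over $i$ and taking expectations gives

$$G(j)\le E\big[1\{R\ge r\}G(j+R)\big]+E\sup_x|\widehat G(x)-G(x)|+o(1).$$

The supremum over $x$ allows for any dependence between $R$ and the subsamples. Let $N\to\infty$ and then $q\to\infty$. By the Glivenko–Cantelli theorem,

$$G(j)\le E\big[1\{R\ge r\}G(j+R)\big]. \tag{A9}$$

Given $r$, choose $j$ so large that $(1+(r+2)/j)^{r+2}\le2$. Then, for all $i\ge0$,

$$\frac{g(j+i)}{g(j)}=a^{-i}\prod_{l=1}^i\frac{j+r+2}{j+l}\le2a^{-i}.$$

As $g(j)\le G(j)$, summing gives $G(j+k)\le2a^{-k}G(j)/(1-a)$ for all $k\ge0$. Substituting in (A9), we obtain

$$E\big[a^{-R}\,1\{R\ge r\}\big]\ge\frac{1-a}2\qquad\text{for every }r .$$

If $a^{-R}$ were integrable, the left side would tend to zero as $r\to\infty$. Hence $Ea^{-R}=\infty$. ∎

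## References

Al-Kateb M, Lee BS, Wang XS (2007) Adaptive-size reservoir sampling over data streams. In: *19th International Conference on Scientific and Statistical Database Management*, IEEE

Bertail P, Bouchouia M, Jelassi O, Tressou J, Zetlaoui M (2023) Scaling by subsampling for big data, with applications to statistical learning. Version of April 11, 2023

Bertoin J (1992) An extension of Pitman's theorem for spectrally positive Lévy processes. *The Annals of Probability* 20(3):1464–1483

Cohen E, Kaplan H (2007) Summarizing data using bottom-k sketches. In: *26th ACM Symposium on Principles of Distributed Computing*, pp 225–234

Cohen E, Tetali P, Yeliussizov D (2015) Lattice path matroids: negative correlation and fast mixing. arXiv:1505.06710

Efron B (1965) Increasing properties of Pólya frequency functions. *The Annals of Mathematical Statistics* 36(1):272–279

Feder T, Mihail M (1992) Balanced matroids. In: *24th ACM Symposium on Theory of Computing*, pp 26–38

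Gemulla R, Lehner W, Haas PJ (2008) Maintaining bounded-size sample synopses of evolving datasets. *The VLDB Journal* 17(2):173–201

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30

McLeod AI, Bellhouse DR (1983) A convenient algorithm for drawing a simple random sample. *Journal of the Royal Statistical Society Series C* 32(2):182–184

Pitman JW (1975) One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability* 7(3):511–526

Politis DN, Romano JP (1994) Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics* 22(4):2031–2050

Takács L (1967) *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, New York

Vitter JS (1985) Random sampling with a reservoir. *ACM Transactions on Mathematical Software* 11(1):37–57
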